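# Interpolation with Arbitrary Cuts for the λ-Calculus

Claude

*Autonomous unpublished manuscript*

*The cost of Craig–Čubrić interpolation beyond normal forms*

**Abstract.** Čubrić's theorem factors every term of the simply-typed λ-calculus with sums through an interpolating type, but its proofs start by normalising the term. Known proof-relevant extensions to proofs with cuts require each cut to stay within the vocabulary of one side. We treat arbitrary cuts and determine what they cost. Let $k$ be the order of the cut types, where subtypes written in one side's vocabulary count as atoms. A derivation of size $n$ has a proof-relevant Lyndon interpolant of polynomial size if $k\le1$ and no sum in a cut mixes the two vocabularies. The size is at most exponential if $k\le1$, and at most a tower of $k-1$ exponentials over a polynomial if $k\ge2$. Interpolating types are measured with sharing of repeated subtypes. The last two bounds are optimal up to a polynomial change in $n$. It follows that uniform proof-relevant interpolation fails, although it holds for derivations of bounded size.

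## 1 Introduction

**Proof-relevant interpolation.** Craig's theorem lets an entailment pass through a formula written in the vocabulary shared by its two ends, and Lyndon's refinement also controls polarities. Čubrić [10] showed that the proof passes through the interpolant as well. For every term $\Gamma\vdash t:T$ of the simply-typed λ-calculus with sums, there are a type $M$ in the common vocabulary and terms $\Gamma\vdash l:M$ and $z:M\vdash r:T$ whose composite equals $t$. Lennon-Bertrand and Saurin [15] gave a new, formalised proof by induction on a bidirectional description of normal forms.

**Interpolation meets cuts.** These proofs reach a general term only through its normal form, whose size is non-elementary in the worst case. Lifting this restriction is the first open direction listed in [15]. In the sequent calculus, Osorio-Valencia and Saurin [16] handle proofs in which every cut belongs to the source vocabulary or to the target vocabulary, and they conjecture an extension to the λ-calculus.

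This leaves out the cuts that make the two sides interact. Let $a$ be private to the source and $b$ to the target. From $f_0:a\times b\to a\times b$, the definitions $f_{j+1}=f_j\circ f_j$ describe exponentially many rounds of interaction in linear space. We show that such cuts need not be eliminated: a first-order function with arguments on both sides can be divided into two halves, which are then shared by all its calls.

Sums are harder. They can be encoded by tags and optional values, but the encoding creates impossible branches, which a total language must still fill. We fill them by passing along enough values to find some proof of the current goal.

**Contributions.** A *division* (Definition 3) assigns base types to the two sides. A type is *one-sided* if its base types all belong to one side, and *mixed* otherwise. The order $k$ of a derivation is the largest order of a cut type, with one-sided subtypes counted as atoms. For a derivation of size $n$ we prove the following bounds on the total size of $M$, $l$ and $r$, where $M$ is measured by its number of distinct subtypes.

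| Cut types | Upper bound (Theorem 16) | Lower bound (Theorems 19, 20) |
|---|---|---|
| one-sided, of any complexity | $O(n)$ | |
| $k\le1$, no mixed sum | $n^{O(1)}$ | |
| $k\le1$ | $2^{O(n)}$ | $2^{n^{\Omega(1)}}$, using polarities |
| each fixed $k\ge2$ | $2_{k-1}(n^{O(1)})$ | $2_{k-1}(\Omega(n))$ |

The first row contains the interpolation theorem for normal forms of [15], and gives the extension conjectured in [16]. The other rows go beyond one-sided cuts, and the last two put no vocabulary condition on cuts at all. We also answer negatively the question on uniform interpolation asked in [15], and prove a bounded version that does hold. The proofs have not been formalised.

**Organisation.** Section 2 introduces derivations with cuts. Section 3 turns them into first-order programs located on two sides, and Section 4 interpolates these programs. Section 5 proves the lower bounds. We discuss related work in Section 6 and conclude in Section 7.

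**Notations.** We write $2_0(x)=x$ and $2_{j+1}(x)=2^{2_j(x)}$. The *sides* are $1$ (source) and $2$ (target), and $\bar\sigma$ is the side other than $\sigma$. Bound variables are renamed as needed.

## 2 The simply-typed λ-calculus with sums and cuts

### 2.1 Syntax and equations

Types are built from base types with $\top,\bot,\times,+,\to$. The terms are
$$x,\quad \star,\quad (t,u),\quad \pi_i t,\quad \lambda x.t,\quad t\,u,\quad \mathsf{inl}\,t,\quad \mathsf{inr}\,t,\quad \mathsf{case}\,t\,\{x.u;\,y.v\},\quad \mathsf{raise}\,t,$$
with the usual typing rules. A term always comes with a typing, but its *size* is just its number of nodes. We write $\mathsf{let}\,x=u\,\mathsf{in}\,t$ for $(\lambda x.t)\,u$.

Reduction $\leadsto^*$ is generated by β-reduction and commuting conversions, as in [15]. Conversion $\equiv$ is βη-equality at all type formers, and it contains reduction. Interpreting base types as sets gives every term a denotation, which is invariant under conversion. We use the converse to check equations.

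**Theorem 1 (Finite models, Scherer [21]).** *Two terms with the same context and type are convertible if their denotations agree under every interpretation of the base types by finite, possibly empty, sets.*

We write $A^+$ and $A^-$ for the sets of base types occurring positively and negatively in $A$. Polarity is reversed on the left of an arrow. For a context, $\Gamma^p$ is the union of the sets $A^p$ over its types.

### 2.2 Bidirectional derivations with cuts

We recall the system of [15], with judgments $t\Rightarrow A$ (inference) and $t\Leftarrow A$ (checking).

- A variable infers its declared type. If $t\Rightarrow A_1\times A_2$, then $\pi_it\Rightarrow A_i$. If $t\Rightarrow A\to B$ and $u\Leftarrow A$, then $t\,u\Rightarrow B$.
- The constructors $\star$, pairing, $\lambda$, $\mathsf{inl}$ and $\mathsf{inr}$ check against types of the corresponding shape, with checking premises.
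- If $t\Rightarrow\bot$, then $\mathsf{raise}\,t\Leftarrow C$. If $t\Rightarrow A+B$ and both branches check against $C$, then $\mathsf{case}\,t\,\{x.u;y.v\}\Leftarrow C$.
- (Demote) If $t\Rightarrow A$, then $t\Leftarrow A$.

These rules type the normal forms. We add two cut rules, the first of which is suggested in [15]:
$$\frac{\Gamma\vdash t\Leftarrow C}{\Gamma\vdash t\Rightarrow C}\ \text{(Annot)}\qquad\qquad \frac{\Gamma\vdash u\Leftarrow C\qquad\Gamma,x:C\vdash t\Leftarrow A}{\Gamma\vdash \mathsf{let}\,x=u\,\mathsf{in}\,t\Leftarrow A}\ \text{(Let)}$$
With Annot, every typing derivation becomes a bidirectional one. Let is optional, and allows a lemma to be charged only for its own type.

**Definition 2 (Cut types and size).** Let $\mathcal D$ derive $\Gamma\vdash t\Leftarrow T$. Its *cut types* are the types $C$ in its instances of Annot and Let. Its *size* $n$ is the total length of the types in $\Gamma$ and of the types concluded at its nodes.

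### 2.3 Divisions and interpolants

**Definition 3 (Division and order).** A *division* for $\mathcal D$ is a pair of sets $(\mathcal B_1,\mathcal B_2)$ of base types, not necessarily disjoint, whose union contains the base types of all cut types. A type is *one-sided* if all its base types lie in the same $\mathcal B_\sigma$, and *mixed* otherwise. One-sided types have order $0$. For mixed types,
$$\operatorname{ord}(A\times B)=\operatorname{ord}(A+B)=\max(\operatorname{ord}A,\operatorname{ord}B),\qquad \operatorname{ord}(A\to B)=\max(\operatorname{ord}A+1,\operatorname{ord}B).$$
The *order* of $\mathcal D$ is the largest order of a cut type, or $0$ if there is none. We say that $\mathcal D$ *has a mixed sum* if some cut type has a mixed subtype $A+B$.

**Definition 4 (Interpolant).** An *interpolant* of $t$ for a division consists of a type $M$ and terms $\Gamma\vdash l:M$ and $z:M\vdash r:T$ such that
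$$r[l/z]\equiv t\qquad\text{and}\qquad M^p\subseteq(\Gamma^p\cup\mathcal B_1)\cap(T^p\cup\mathcal B_2)\quad\text{for }p\in\{+,-\}.$$
Its *size* is the sum of the sizes of $l$ and $r$ and of the number of distinct subtypes of $M$.

For Craig's condition, let $\mathcal B_2$ consist of the base types of $T$, and $\mathcal B_1$ of those that occur in $\Gamma$ or do not occur in $T$. For a derivation without cuts, the division $(\emptyset,\emptyset)$ gives Lyndon's condition. Corollary 18 obtains Lyndon's condition for every derivation.

## 3 Located terms

Throughout this section we fix a derivation $\mathcal D$ of $\Gamma\vdash t\Leftarrow T$ and a division, with size $n$ and order $k$.

### 3.1 Locating a derivation

The following sets record which base types each side may produce and consume:
$$\mathrm{Out}_1=\Gamma^+\cup\mathcal B_1,\quad \mathrm{In}_1=\Gamma^-\cup\mathcal B_1,\quad \mathrm{Out}_2=T^-\cup\mathcal B_2,\quad \mathrm{In}_2=T^+\cup\mathcal B_2.$$

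**Definition 5 (Flow).** A type $A$ *flows to* $\sigma$ if $A^+\subseteq\mathrm{Out}_{\bar\sigma}\cap\mathrm{In}_\sigma$ and $A^-\subseteq\mathrm{Out}_\sigma\cap\mathrm{In}_{\bar\sigma}$.

The vocabulary condition of Definition 4 says exactly that $M$ flows to $2$. The types flowing to $\sigma$ include $\top$ and $\bot$, and are closed under $\times$ and $+$. Moreover, $A\to B$ flows to $\sigma$ if $A$ flows to $\bar\sigma$ and $B$ flows to $\sigma$.

**Definition 6 (Located types and terms).** *Located types* are given by
$$X,Y::=A@\sigma\mid X\times Y\mid X+Y\mid X\to Y,$$
where $A$ is any ordinary type. The types $A@\sigma$ are called *ground*, and are denoted by $g$. They have order $0$ and length $1$, and order extends to the connectives as in Definition 3.

*Located terms* have variables, $\mathsf{let}$, the usual introductions and eliminations for the three connectives, and four *local constructs*:

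- $s\langle e_1,\dots,e_m\rangle:B@\sigma$, where $e_i:A_i@\sigma$ and the *template* $s$ is an ordinary term $x_1:A_1,\dots,x_m:A_m\vdash s:B$;
- $\mathsf{fun}\,x.e:(A\to B)@\sigma$, where $e:B@\sigma$ under $x:A@\sigma$;
- $\mathsf{test}\,e\,\{x.e_1;y.e_2\}:X$, where $e:(A+B)@\sigma$, $e_1:X$ under $x:A@\sigma$, and $e_2:X$ under $y:B@\sigma$;
- $\mathsf{get}\,e:A@\sigma$, where $e:A@\bar\sigma$ and $A$ flows to $\sigma$.

The *erasure* $\lfloor e\rfloor$ forgets locations and $\mathsf{get}$, reads $\mathsf{fun}$ as $\lambda$ and $\mathsf{test}$ as $\mathsf{case}$, and substitutes the arguments into each template. The denotation of $e$ is that of its erasure. The size of $e$ includes its templates.

The *basic* templates are $\star$, $(x,y)$, $\pi_ix$, $x\,y$, $\mathsf{inl}\,x$, $\mathsf{inr}\,x$ and $\mathsf{raise}\,x$. Let $\mathcal S$ be the set of subtypes of the types in $\mathcal D$, and let $\mathcal G=\{A@\sigma: A\in\mathcal S,\ \sigma\in\{1,2\}\}$. Thus $|\mathcal G|\le2n$.

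For a cut type $C$, define $\widehat C$ by locating each maximal one-sided subtype at a side whose $\mathcal B_\sigma$ contains its base types. Then $\widehat C$ has the same order as $C$, and it contains a located sum $X+Y$ only if $C$ contains a mixed sum.

**Lemma 7 (Locating).** *There is a located term $\Gamma@1\vdash e:T@2$ of size $O(n)$ with $\lfloor e\rfloor\equiv t$. Its templates are basic, and each of its types is in $\mathcal G$ or is a subtype of some $\widehat C$. If all cut types are one-sided, then all types in $e$ are ground, $\lfloor e\rfloor=t$, and $e$ contains a $\mathsf{let}$ only if $\mathcal D$ uses Let.*

*Proof.* Call $A@\sigma$ a *supply* type if $A^+\subseteq\mathrm{Out}_\sigma$ and $A^-\subseteq\mathrm{In}_\sigma$. Call it a *demand* type if $A^+\subseteq\mathrm{In}_\sigma$ and $A^-\subseteq\mathrm{Out}_\sigma$. Extend both notions componentwise to the connectives, exchanging them on the left of an arrow. The types of $\Gamma@1$ are supply types, $T@2$ is a demand type, and every $\widehat C$ is both.

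For a binary connective $\circ$, call $A@\sigma$ and $B@\sigma$ the components of $(A\circ B)@\sigma$. They inherit supply and demand by the same rule. The introductions and eliminations of $\circ$ are then available at every located type erasing to $A\circ B$, with premises at its components. At a ground type they are given by basic templates, $\mathsf{fun}$ and $\mathsf{test}$.

The rule for $\mathsf{raise}$ is available too. From $u:\bot@\sigma$ we reach any ground type by the template $\mathsf{raise}\,x$, preceded by $\mathsf{get}$ if the side changes. To reach a non-ground type, bind $u$ by $\mathsf{let}$ and apply constructors until ground types are reached.

Next, a supply type $X$ can be *coerced* to any demand type $Y$ with the same erasure $A$. The coercion has size linear in $A$, and its erasure is convertible to the identity. If $X$ and $Y$ are both ground, use the identity or $\mathsf{get}$. The latter is allowed because $A$ flows to $\sigma$ whenever $A@\bar\sigma$ is a supply type and $A@\sigma$ a demand type. Otherwise, bind the term by $\mathsf{let}$, η-expand it once, and coerce the components recursively.

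We now translate $\mathcal D$ by induction. Variables and inferring terms receive supply types, and a checking term can be translated at any prescribed demand type with the right erasure. The logical rules preserve this invariant by the preceding paragraphs. Demote inserts a coercion. Annot and Let translate the cut term at $\widehat C$.

Each node costs at most a constant times the length of its type. If all $\widehat C$ are ground, only ground types appear, and no η-expansion or auxiliary $\mathsf{let}$ is introduced. ∎

### 3.2 Flat terms

We first deal with located terms that are *sum-free*, meaning that none of their types contains a located sum $X+Y$. Ordinary sums may still occur inside ground types.

**Definition 8 (Flat terms).** *Flat types* are $Z::=(Z_1,\dots,Z_m)\to g$ with $m\ge0$, read as curried function types. We identify $()\to g$ with $g$. *Flat terms* $e$, which always have ground type, and *arguments* $a$ are given by
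$$e::=x(a_1,\dots,a_m)\mid\mathsf{let}\,x=a\,\mathsf{in}\,e\mid s\langle\vec e\,\rangle\mid\mathsf{fun}\,x.e\mid\mathsf{test}\,e\,\{x.e;y.e\}\mid\mathsf{get}\,e,\qquad a::=x\mid\lambda(x_1,\dots,x_m).e.$$
Each parameter counts as one node. The order of a $\mathsf{let}$ is that of its variable. A flat term is *first-order* if all its variables have order at most $1$ and every $\mathsf{let}$ of order $1$ binds an abstraction.

Suppose that the free variables and the $\mathsf{let}$s of a flat term have order at most $j$, where $j\ge1$. Then all its variables do. Indeed, an abstraction is either $\mathsf{let}$-bound or an argument of a variable, so by induction from the root its parameters have order below $j$.

Every sum-free located type $X$ is canonically isomorphic to the product of a list $[X]$ of flat types. Put $[g]=g$, obtain $[X\times Y]$ by concatenation, and let $[X\to Y]$ list the types $([X],\vec Z)\to g$ for $(\vec Z)\to g$ in $[Y]$. These *flat components* have order at most $\operatorname{ord}X$. Their number and their arities are at most the length of $X$.

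**Lemma 9 (Flattening).** *Let $e$ be a sum-free located term of ground type, whose types have order at most $j$, where $j\ge1$. After replacing its free variables by their flat components, there is a flat term with the same denotation whose $\mathsf{let}$s have order at most $j$. Its size is polynomial in the size of $e$ and the lengths of its types.*

*Proof.* We use λ-lifting [13]. For a subterm occurrence $u:X$, let $\vec y$ list the flat components of the variables bound above $u$ by $\lambda$, $\mathsf{fun}$ or $\mathsf{test}$. These have order at most $j-1$.

If the $i$-th flat component of $X$ is $(\vec Z)\to g$, introduce a function $H_{u,i}$ with parameters $\vec y$ and $\vec z:\vec Z$, and result type $g$. It has order at most $j$. Write $u_i(\vec z)$ for $H_{u,i}(\vec y,\vec z)$, and $[u]$ for the list of arguments $\lambda(\vec z).u_i(\vec z)$. The definitions are as follows.

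- If $x$ is bound by $\mathsf{let}\,x=v$, then $x_i(\vec z):=v_i(\vec z)$. This is well scoped because the list $\vec y$ of $v$ is a prefix of the current one. For any other variable, apply its $i$-th flat component to $\vec z$.
- A pair or a projection selects the appropriate component of an immediate subterm. A $\mathsf{let}$ selects the $i$-th component of its body.
- $(\lambda x.v)_i(\vec x,\vec z):=v_i(\vec z)$, where $\vec x$ lists the flat components of $x$.
- $(v\,w)_i(\vec z):=v_i([w],\vec z)$.
- $(\mathsf{test}\,u\,\{x.v;y.w\})_i(\vec z):=\mathsf{test}\,u_1()\,\{x.v_i(\vec z);\,y.w_i(\vec z)\}$.
- For a template, $\mathsf{fun}$ or $\mathsf{get}$, apply the same construct to the calls $v_1()$ for its immediate subterms $v$.

Bind these functions by successive $\mathsf{let}$s in post-order, visiting a $\mathsf{let}$-bound term before the body, and finish with $e_1()$. Each definition uses only earlier ones. By induction in this order, $H_{u,i}$ denotes the $i$-th component of $u$ as a function of $\vec y$. There are polynomially many definitions, each of polynomial size. ∎

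**Lemma 10 (Lowering the order).** *Let $e$ be a flat term of size $N$, with free variables of order at most $1$ and $\mathsf{let}$s of order at most $j$, where $j\ge2$. There is a flat term of size at most $2^N$, with the same denotation, whose $\mathsf{let}$s have order at most $j-1$.*

*Proof.* Process subterms from the leaves upwards. The only case that changes anything is $\mathsf{let}\,f=a\,\mathsf{in}\,u$ with $f$ of order $j$. Let $a'$ and $u'$ be the processed subterms. If $a'$ is a variable, substitute it for $f$.

Otherwise $a'=\lambda(\vec x).v$. In $u'$, the variable $f$ is not an argument of a call, since no variable has order above $j$. It is not the right-hand side of a $\mathsf{let}$, since $u'$ has no $\mathsf{let}$ of order $j$. Hence it occurs only as the head of calls.

Replace each call $f(a_1,\dots,a_m)$ by
$$\mathsf{let}\,x_1=a_1\,\mathsf{in}\cdots\mathsf{let}\,x_m=a_m\,\mathsf{in}\,v.$$
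The new $\mathsf{let}$s have order below $j$. No argument is duplicated, so the result has size at most $|a'|\cdot|u'|$. All other constructs combine sizes additively, and the bound $2^N$ follows by induction. ∎

### 3.3 Removing mixed sums

Let $e$ be the term of Lemma 7. We shall replace each located sum by a tagged pair, with undefined values in the unused position. A function built by $\mathsf{fun}$ must nevertheless be total, so it needs a default answer. We begin by showing how to find defaults.

For $\Delta\subseteq\mathcal G$ and $g\in\mathcal G$, write $\Delta\Vdash g$ if there is a term of type $g$ satisfying two conditions. Its free variables have types in $\Delta$. It is built from variables by the four local constructs, with basic templates and all types in $\mathcal G$. This relation is closed under weakening and substitution.

**Definition 11 (Certificates).** A set $W\subseteq\mathcal G$ is *prime* if $W\Vdash g$ implies $g\in W$, and $(A+B)@\sigma\in W$ implies $A@\sigma\in W$ or $B@\sigma\in W$. Order the prime sets by inclusion. Define Kripke forcing of located types by $W\models g$ iff $g\in W$, with the usual intuitionistic clauses for $\times,+,\to$. A set $\Delta$ *certifies* $X$ if every prime $W\supseteq\Delta$ forces $X$.

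**Lemma 12 (Certification).**

1. *$\Delta$ certifies $g\in\mathcal G$ if and only if $\Delta\Vdash g$.*
2. *If $u:X$ is a subterm of $e$ and $\Delta$ certifies the types of the variables in scope at $u$, then $\Delta$ certifies $X$.*

*Proof.* (1) If $\Delta\Vdash g$, every prime superset of $\Delta$ contains $g$. Otherwise choose $W\supseteq\Delta$ maximal with $W\nVdash g$. Then $g\notin W$, and it suffices to show that $W$ is prime.

If $W\Vdash h$ and $h\notin W$, then $W\cup\{h\}\Vdash g$ by maximality. Substitution gives $W\Vdash g$, a contradiction. If $W$ contains $(A+B)@\sigma$ but neither summand, then adding either summand derives $g$. Now $\mathsf{test}$ gives $W\Vdash g$, again a contradiction.

(2) We show by induction on $u$ that a prime $W$ forcing the context forces $X$. The non-local constructs follow from the usual soundness argument for Kripke models. Templates and $\mathsf{get}$ use the first condition on prime sets, and $\mathsf{test}$ uses the second.

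For $\mathsf{fun}\,x.v:(A\to B)@\sigma$, the induction hypothesis shows that $W\cup\{A@\sigma\}$ certifies $B@\sigma$. By (1) it derives $B@\sigma$. Hence $W\Vdash(A\to B)@\sigma$, and this type belongs to $W$. ∎

Write $A^?=\top+A$, with constructors $\mathsf{none}$ and $\mathsf{some}$. Put
$$K_0=\prod_{A\in\mathcal S}A^?,\qquad K=K_0@1\times K_0@2.$$
A value $\kappa$ of type $K$ is a table with one optional entry for each element of $\mathcal G$. Let $\operatorname{dom}\kappa$ be the set of its defined entries. We say that $\kappa$ certifies $X$ if $\operatorname{dom}\kappa$ does.

Templates of polynomial size define the empty table, the table $\{x\}$ holding a single ground value, and the left-biased union $\kappa\cup\kappa'$. None of them uses $\mathsf{get}$.

**Lemma 13 (Library).** *There is a sequence of first-order definitions, of total size $2^{O(n)}$, providing:*

- *for each pair with $\Delta\Vdash g$, a function $d_{\Delta,g}$ with result type $g$ and one parameter for each type in $\Delta$;*
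- *for each $g=A@\sigma\in\mathcal G$, a function $\mathsf{find}_g:(K_0@1,K_0@2)\to A^?@\sigma$ that returns a defined value on every table certifying $g$.*

*Proof.* Order the pairs $(\Delta,g)$ by the least height of a term witnessing $\Delta\Vdash g$. If that witness is a variable, $d_{\Delta,g}$ returns a parameter. Otherwise it applies the top construct of the witness to calls of earlier functions. Such functions exist because each immediate subterm is a lower witness, for $\Delta$ or for $\Delta$ extended by the type of a bound variable. There are at most $2n\cdot4^n$ definitions, each of size $O(n)$.

The function $\mathsf{find}_g$ tests all entries of the table in turn. In the branch where the defined entries form the set $\Delta$, it returns $\mathsf{some}$ applied to a call of $d_{\Delta,g}$ if $\Delta\Vdash g$, and $\mathsf{none}$ otherwise. Lemma 12(1) gives the required property. ∎

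**Lemma 14 (Sum removal).** *There is a sum-free located term $e':T@2$, in the context $\Gamma@1$ extended by library functions, that has the same denotation as $t$ when those functions take their values from Lemma 13. Its types have order at most $\max(k,1)$. Its size and the lengths of its types are polynomial in $n$.*

*Proof.* Translate types by
$$\begin{aligned}(A@\sigma)^\flat&=A^?@\sigma,&(X\times Y)^\flat&=X^\flat\times Y^\flat,\\(X\to Y)^\flat&=K\to X^\flat\to Y^\flat,&(X+Y)^\flat&=(\top+\top)@1\times K\times X^\flat\times Y^\flat.\end{aligned}$$
This does not increase order. Each $X^\flat$ has a closed term $0_X$ of polynomial size, built from $\mathsf{none}$, a tag and the empty table.

A subterm $u:X$ of $e$ is translated to $u^\flat:X^\flat$. Each variable $x:Y$ is retyped at $Y^\flat$, and there is one additional variable $\kappa:K$. For a ground variable $x:g$ and a fresh $x':g$, abbreviate
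$$u^{[x]}:=\mathsf{let}\,\kappa=\kappa\cup\{x'\}\,\mathsf{in}\ \mathsf{let}\,x=\mathsf{some}\langle x'\rangle\,\mathsf{in}\ u^\flat.$$
The translation commutes with variables, pairs, projections, $\mathsf{let}$ and $\mathsf{get}$. For $\mathsf{get}$, note that $A^?$ flows wherever $A$ does. The other clauses are
$$\begin{aligned}
(\lambda x.u)^\flat&=\lambda\kappa'.\lambda x.\ \mathsf{let}\,\kappa=\kappa\cup\kappa'\,\mathsf{in}\,u^\flat\\
(u\,v)^\flat&=u^\flat\,\kappa\,v^\flat\\
(\mathsf{inl}\,u)^\flat&=(\mathsf{inl}\,\star,\ \kappa,\ u^\flat,\ 0_Y)\\
(\mathsf{inr}\,u)^\flat&=(\mathsf{inr}\,\star,\ \kappa,\ 0_X,\ u^\flat)\\
(\mathsf{case}\,u\,\{x.v;y.w\})^\flat&=\mathsf{let}\,(c,\kappa',x,y)=u^\flat\,\mathsf{in}\ \mathsf{let}\,\kappa=\kappa\cup\kappa'\,\mathsf{in}\ \mathsf{test}\,c\,\{\_.v^\flat;\_.w^\flat\}\\
(s\langle\vec u\rangle)^\flat&=s^?\langle\vec u^{\,\flat}\rangle\\
(\mathsf{test}\,u\,\{x.v;y.w\})^\flat&=\mathsf{test}\,u^\flat\,\{\_.0_X;\ z.\,\mathsf{test}\,z\,\{x'.v^{[x]};\,y'.w^{[y]}\}\}\\
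(\mathsf{fun}\,x.u)^\flat&=\mathsf{patch}\langle\mathsf{find}_g\,\kappa,\ \mathsf{fun}\,x'.u^{[x]}\rangle.
\end{aligned}$$
Here the injections have type $X+Y$, the $\mathsf{test}$ has type $X$, and the $\mathsf{fun}$ has type $g=(A\to B)@\sigma$. The template $s^?$ returns $\mathsf{some}\,s$ if all its arguments are defined, and $\mathsf{none}$ otherwise.

The template $\mathsf{patch}$ takes $d:(A\to B)^?$ and $f:A\to B^?$. If $d=\mathsf{none}$, it returns $\mathsf{none}$. If $d=\mathsf{some}\,h$, it returns
$$\mathsf{some}\big(\lambda a.\ \mathsf{case}\,(f\,a)\,\{\_.\,h\,a;\ b.\,b\}\big).$$

For correctness, fix an interpretation of the base types. Relate values of $X^\flat$ to values of $X$ as follows.

- At a ground type, $a'\approx a$ iff $a'=\mathsf{some}\,a$.
- At a product, the relation is componentwise.
- At $X\to Y$, $f'\approx f$ iff $f'\,\kappa\,a'\approx f\,a$ whenever $\kappa$ certifies $X$ and $a'\approx a$.
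- At $X+Y$, $(c,\kappa,a',b')\approx\mathsf{inl}\,a$ iff $c=\mathsf{inl}\,\star$, $\kappa$ certifies $X$, and $a'\approx a$. The clause for $\mathsf{inr}$ is symmetric.

We claim that $u^\flat\approx u$ in related environments, provided $\kappa$ certifies the types of all variables in scope. The proof is by induction on $u$. Variables, pairs, projections, templates and $\mathsf{get}$ are immediate.

In an application, an injection or a $\mathsf{let}$, Lemma 12(2) shows that $\kappa$ certifies the type of the argument, which is what each of these cases requires. Under $\lambda$, and in the selected branch of a $\mathsf{case}$, the table $\kappa'$ certifies the type of the new variable. So $\kappa\cup\kappa'$ certifies the extended context.

In a $\mathsf{test}$, the translated scrutinee is defined by the induction hypothesis. The correct branch is therefore selected, and $\{x'\}$ or $\{y'\}$ certifies the type of its variable.

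For $\mathsf{fun}\,x.u$, the induction hypothesis shows that the second argument of $\mathsf{patch}$ maps every $a$ to $\mathsf{some}$ of the value of $u$ at $a$. By Lemma 12(2), $\kappa$ certifies $g$, so the first argument is defined. Hence $\mathsf{patch}$ returns $\mathsf{some}$ of the original function. This proves the claim.

Finally, call the variables of $\Gamma@1$ $x'_1,\dots,x'_m$, and let $\Delta$ be their set of types. By Lemma 12, $\Delta\Vdash T@2$. The term $e'$ binds $\kappa$ to $\{x_1'\}\cup\dots\cup\{x'_m\}$ and each $x_i$ to $\mathsf{some}\langle x'_i\rangle$, and then returns
$$\mathsf{test}\,e^\flat\,\{\_.\,d_{\Delta,T@2}(\dots);\ y.\,y\},$$
where the call receives one $x'_i$ of each type in $\Delta$. By the claim, the second branch is always taken, and it returns the value of $e$. No clause duplicates a translated subterm, so the size is polynomial. ∎

**Remark 15.** The library has exponential size, but it is already first-order. We can therefore attach it after lowering the order, so that it is never duplicated.

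## 4 Interpolation

### 4.1 The main theorem

**Theorem 16 (Interpolation with arbitrary cuts).** *Let $\mathcal D$ derive $\Gamma\vdash t\Leftarrow T$, with size $n$ and order $k$ for a given division. Then $t$ has an interpolant $(M,l,r)$ of size:*

1. *$O(n)$, if all cut types are one-sided; if moreover $\mathcal D$ does not use Let, then $r[l/z]\leadsto^*t$;*
2. *$n^{O(1)}$, if $k\le1$ and $\mathcal D$ has no mixed sum;*
3. *$2^{O(n)}$, if $k\le1$;*
4. *$2_{k-1}(n^{O(1)})$, if $k\ge2$.*

*The implied constants are absolute.*

In the reduction of item 1, the term $t$ is recovered with all its redexes. Section 3 reduces the theorem to first-order terms, for which we need an inductive statement.

Let $\Theta$ be a context of ground and first-order variables. Suppose that each function variable $f$, with result type $D@\rho$, comes with a type $M_f$ flowing to $\rho$. For a list $\vec x$ of ground variables, let $\vec x_\sigma$ be the sublist located at $\sigma$. We associate with $f$ two ordinary variables, its *halves*:

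- $f^{\bar\rho}$ takes the arguments located at $\bar\rho$, and returns $M_f$;
- $f^{\rho}$ takes the arguments located at $\rho$ and a value of type $M_f$, and returns $D$.

Let $\Theta_\sigma$ be the ordinary context containing the ground variables located at $\sigma$ and the halves $f^\sigma$. In erasures, we read each function variable $f$ of $\Theta$ as $\lambda\vec x.\,f^\rho\,\vec x_\rho\,(f^{\bar\rho}\,\vec x_{\bar\rho})$.

**Theorem 17 (Interpolation, inductive statement).** *For every first-order term $\Theta\vdash e:C@\sigma$, there are a type $M$ flowing to $\sigma$ and terms*
$$\Theta_{\bar\sigma}\vdash l:M,\qquad\Theta_\sigma,z:M\vdash r:C,\qquad\text{with}\quad r[l/z]\equiv\lfloor e\rfloor.$$
*The terms have size $O(|e|)$. The type $M$ has $O(|e|)$ distinct subtypes, apart from subtypes of the $M_f$ for $f$ in $\Theta$ and of the types at which $e$ uses $\mathsf{get}$. If $e$ has no $\mathsf{let}$ and no function variable, then $r[l/z]\leadsto^*\lfloor e\rfloor$.*

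*Proof.* By inserting ground $\mathsf{let}$s, at linear cost, we may assume that all arguments of calls are variables. We proceed by induction on $e$.

Write $(M_i,l_i,r_i)$ for the result on a subterm $e_i$, and $z_i$ for the variable of type $M_i$ in $r_i$. The prefix "$\mathsf{open}\,z\,\mathsf{in}$" binds the relevant $z_i$ to the components of $z$, using a linear number of $\mathsf{let}$s and projections. Empty products are $\top$.

| $e$ | $M$ | $l$ | $r$ |
|---|---|---|---|
| ground variable $x$ | $\top$ | $\star$ | $x$ |
| $s\langle e_1,\dots,e_m\rangle$ | $\prod_iM_i$ | $(l_1,\dots,l_m)$ | $\mathsf{open}\,z\,\mathsf{in}\,(\lambda\vec x.s)\,r_1\cdots r_m$ |
| $\mathsf{fun}\,x.e_0$ | $M_0$ | $l_0$ | $\lambda x.r_0[z/z_0]$ |
| $\mathsf{get}\,e_0$ | $M_0\to C$ | $\lambda z_0.r_0$ | $z\,l_0$ |
| $\mathsf{test}\,e_0\{x.e_1;y.e_2\}$, $e_0$ at $\sigma$ | $M_0\times M_1\times M_2$ | $(l_0,l_1,l_2)$ | $\mathsf{open}\,z\,\mathsf{in}\,\mathsf{case}\,r_0\{x.r_1;y.r_2\}$ |
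| the same, $e_0$ at $\bar\sigma$ | $M_0\to(M_1+M_2)$ | $\lambda z_0.\mathsf{case}\,r_0\{x.\mathsf{inl}\,l_1;y.\mathsf{inr}\,l_2\}$ | $\mathsf{case}\,(z\,l_0)\{z_1.r_1;z_2.r_2\}$ |
| $\mathsf{let}\,x=e_0\,\mathsf{in}\,e_1$, $e_0$ at $\sigma$ | $M_0\times M_1$ | $(l_0,l_1)$ | $\mathsf{open}\,z\,\mathsf{in}\,\mathsf{let}\,x=r_0\,\mathsf{in}\,r_1$ |
| the same, $e_0$ at $\bar\sigma$ | $M_0\to M_1$ | $\lambda z_0.\mathsf{let}\,x=r_0\,\mathsf{in}\,l_1$ | $\mathsf{let}\,z_1=z\,l_0\,\mathsf{in}\,r_1$ |
| $f(\vec x)$ | $M_f$ | $f^{\bar\sigma}\,\vec x_{\bar\sigma}$ | $f^\sigma\,\vec x_\sigma\,z$ |

The remaining case is $\mathsf{let}\,f=\lambda(\vec x).e_0\,\mathsf{in}\,e_1$, with $e_0$ located at $\rho$. Apply the induction hypothesis to $e_0$, and put
$$M_f=M_0,\qquad h^{\bar\rho}=\lambda\vec x_{\bar\rho}.\,l_0,\qquad h^\rho=\lambda\vec x_\rho.\lambda z_0.\,r_0.$$
Each $h^\tau$ is typed in $\Theta_\tau$, and $h^\rho\,\vec x_\rho\,(h^{\bar\rho}\,\vec x_{\bar\rho})\equiv\lfloor e_0\rfloor$. Now apply the induction hypothesis to $e_1$, and take
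$$M=M_1,\qquad l=\mathsf{let}\,f^{\bar\sigma}=h^{\bar\sigma}\,\mathsf{in}\,l_1,\qquad r=\mathsf{let}\,f^\sigma=h^\sigma\,\mathsf{in}\,r_1[z/z_1].$$

All these terms are well scoped. A variable located at $\sigma$ does not occur in the $l_i$ of a subterm located at $\sigma$, and a variable located at $\bar\sigma$ does not occur in its $r_i$. When $e_0$ is located at $\bar\sigma$, the roles of $l_0$ and $r_0$ are exchanged and $M_0$ flows to $\bar\sigma$. In those rows $M_0$ appears on the left of an arrow, so $M$ flows to $\sigma$.

In the first five rows, $r[l/z]$ β-reduces to the erasure of the construct applied to the terms $r_i[l_i/z_i]$. The sixth row needs one commuting conversion:
$$r[l/z]\leadsto\mathsf{case}\,\big(\mathsf{case}\,r_0[l_0/z_0]\,\{x.\mathsf{inl}\,l_1;y.\mathsf{inr}\,l_2\}\big)\,\{z_1.r_1;z_2.r_2\}\leadsto^*\mathsf{case}\,r_0[l_0/z_0]\,\{x.r_1[l_1/z_1];\,y.r_2[l_2/z_2]\}.$$
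This proves the reduction claim. In the cases of $\mathsf{let}$, the equation follows by β-reducing the $\mathsf{let}$s on both sides. For a call it holds by our reading of $f$.

Each $l_i$ and $r_i$ is used exactly once, and the overhead is linear in the size of the construct. The same bound applies to the new subtypes of $M$, except for $C$ in the $\mathsf{get}$ row. In particular, a call creates no new subtype. ∎

*Proof of Theorem 16.* We construct a first-order term $\Gamma@1\vdash e^*:T@2$ with the same denotation as $t$. Start from the term $e$ of Lemma 7.

In case 1, $e$ is already first-order. In case 2, it is sum-free, and Lemma 9 with $j=1$ gives $e^*$ of polynomial size.

In cases 3 and 4, put $j=\max(k,1)$. Apply Lemma 14, then Lemma 9, and then Lemma 10 exactly $j-1$ times. Substitute away any $\mathsf{let}$ of order $1$ that binds a variable, and prefix the library of Lemma 13. The result is first-order, of size
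$$2_{j-1}(n^{O(1)})+2^{O(n)}.$$

In every case, $\mathsf{get}$ is used only at types $A$ or $A^?$ with $A\in\mathcal S$. These have $O(n)$ subtypes in total. Apply Theorem 17 with $\sigma=2$, noting that $\Theta_1=\Gamma$ and that $\Theta_2$ is empty.

The resulting $M$ flows to $2$, and the size is as stated. Since $r[l/z]$ and $t$ have the same denotation under every interpretation, they are convertible by Theorem 1. In case 1 without Let, we have $\lfloor e\rfloor=t$, and Theorem 17 gives the reduction. ∎

### 4.2 Polarities, constants and equations

The *Lyndon division* of $\Gamma\vdash T$ is defined as follows. A base type is in $\mathcal B_1$ if every polarity it has in $T$ is also one it has in $\Gamma$. It is in $\mathcal B_2$ if it is not in $\mathcal B_1$, or if it has both polarities in $T$. This is a division for every derivation.

**Corollary 18 (Lyndon interpolation with cuts).** *For the Lyndon division, the four size bounds of Theorem 16 hold with the stronger condition $M^p\subseteq\Gamma^p\cap T^p$.*

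*Proof.* Take the interpolant given by Theorem 16. A base type in $\mathcal B_1\cap\mathcal B_2$ has both polarities in both $\Gamma$ and $T$. One in $\mathcal B_1\setminus\mathcal B_2$ occurs in $M$ only with polarities that it has in $T$, and hence in $\Gamma$. One in $\mathcal B_2\setminus\mathcal B_1$ occurs in $M$ only with polarities that it has in $\Gamma$.

The condition can therefore fail only for a base type with a single polarity in $\Gamma$ and only the opposite one in $T$. Let $\theta$ replace each such base type by $\top$ if it is positive in $\Gamma$, and by $\bot$ otherwise. By variance, the maps $b\to\top$ and $\bot\to b$ induce terms $\alpha$ from $\Gamma$ to $\Gamma\theta$ and $\beta$ from $T\theta$ to $T$, of size $O(n)$.

Consider the logical relation between the original and substituted interpretations that is given by these maps, and by equality at the other base types. By induction on types, it is the graph of $\alpha$ at $\Gamma$ and the converse of the graph of $\beta$ at $T$. The fundamental lemma of logical relations [18] says that a term maps related environments to related values. With Theorem 1, this gives $t\equiv\beta\circ t\theta\circ\alpha$. Hence $(M\theta,\ l\theta\circ\alpha,\ \beta\circ r\theta)$ is the required interpolant. ∎

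Constants can be treated as variables. Those assigned to the source are added to $\Gamma$, and those assigned to the target are abstracted, becoming antecedents of $T$. This creates no cut. Additional equations only enlarge conversion, so the upper bounds remain valid in their presence.

## 5 Lower bounds

The bounds of this section apply to every interpolant, however it is constructed. Both examples use their Lyndon division.

### 5.1 Cuts of higher order

For base types $a,b,q$, put $FX=(X\to q)\to q$ and
$$\Gamma_0=(x:a,\ \gamma:a\to Fa),\qquad T_0=b\to(Fb\to b)\to b.$$
The division is $(\{a,q\},\{b,q\})$, so interpolating types may mention only $q$.

**Theorem 19 (Towers are necessary).** *For each fixed $k\ge2$ and every $m\ge1$, there is a derivation of $\Gamma_0\vdash t\Leftarrow T_0$, without sums, of order $k$ and size $O(m)$, such that the type of every interpolant of $t$ has at least $2_{k-1}(m)$ distinct subtypes.*

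*Proof.* With $y:b$ and $\alpha:Fb\to b$ in scope, define
$$\Phi=\lambda h.\lambda u.\ \alpha\big(\lambda c.\ \gamma\,u\,(\lambda v.\,c\,(h\,v))\big):(a\to b)\to(a\to b).$$
Thus $\Phi h=\alpha\circ Fh\circ\gamma$, for the usual covariant action of $F$. Let
$$t_N=\lambda y.\lambda\alpha.\ \Phi^N(\lambda\_.y)\,x.$$
We first show that an interpolating type for $t_N$, with $N\ge1$, has at least $2N$ distinct subtypes.

Interpret $q$ by $\mathbb N$. Let $D_0$ be a singleton and $D_{j+1}=FD_j$. Choose maps $i_0:D_0\to D_1$ and $p_0:D_1\to D_0$, and put $i_j=F^ji_0$ and $p_j=F^jp_0$. Interpret both $a$ and $b$ by $D_N$, and take $\gamma=i_N$, $\alpha=p_N$ and any $y\in D_N$.

Let $h_j=\Phi^j(\lambda\_.y)$. For $j\le N$, let $I_j:D_j\to D_N$ and $P_j:D_N\to D_j$ be the composites of the maps $i$ and $p$ respectively. For $j<N$ we have $\gamma\circ I_{j+1}=FI_j$ and $P_{j+1}\circ\alpha=FP_j$. Therefore
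$$P_{j+1}\circ h_{j+1}\circ I_{j+1}=F(P_j\circ h_j\circ I_j).$$
The map $P_0\circ h_0\circ I_0$ is the identity, because $D_0$ is a singleton. By induction $h_N$ is the identity of $D_N$.

If $(M,l,r)$ interpolates $t_N$, we can thus recover $x$ from $l(x,\gamma)$ by applying $r$ and supplying $y$ and $\alpha$. So $D_N$ injects into the interpretation of $M$.

Now $|D_1|=\beth_1$, and each further application of $F$ raises the index by two, so $|D_N|=\beth_{2N-1}$. On the other hand, a type over $q$ whose syntax tree has height $d$ denotes a set of cardinality at most $\beth_d$, where leaves have height $0$. Hence $M$ has height at least $2N-1$, and at least $2N$ distinct subtypes.

It remains to write $t_N$ succinctly. Put $\tau_1=a\to b$ and $\tau_{i+1}=\tau_i\to\tau_i$, so that $\tau_i$ has order $i$. Let $w_2=\Phi$, and let $w_i=\lambda f.\lambda u.f(f\,u):\tau_i$ for $i\ge3$. Take
$$\begin{aligned}t=\lambda y.\lambda\alpha.\ &\mathsf{let}\,f_0=w_k\,\mathsf{in}\ \mathsf{let}\,f_1=\lambda h.f_0(f_0h)\,\mathsf{in}\ \cdots\\&\mathsf{let}\,f_m=\lambda h.f_{m-1}(f_{m-1}h)\,\mathsf{in}\ f_m\,w_{k-1}\cdots w_2\,(\lambda\_.y)\,x,\end{aligned}$$
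where the list $w_{k-1}\cdots w_2$ is empty if $k=2$. The only cuts are the $\mathsf{let}$s, at type $\tau_k$, and the size is $O(m)$ for fixed $k$.

The function $f_m$ is the $2^m$-th iterate of $w_k$. For $i\ge3$, the $j$-th iterate of $w_i$ sends a function to its $2^j$-th iterate. Hence $t\equiv t_N$ with $N=2_{k-1}(m)$. ∎

### 5.2 Mixed sums

The gap between items 2 and 3 of Theorem 16 is unavoidable. We use two published results.

- **Cliques and colourings** (Alon and Boppana [1]). Consider a monotone circuit on graphs with $m^4$ vertices. If it accepts every graph with an $m$-clique and rejects every $(m-1)$-colourable graph, then it has size $2^{m^{\Omega(1)}}$.
- **Monotone pigeonhole proofs.** For $m$ pigeons $u$ and $m-1$ holes $c$, the sequent
$$\bigwedge_u\bigvee_cP_{uc}\ \vdash\ \bigvee_{u\ne u',\,c}P_{uc}\wedge P_{u'c}$$
has proofs of size polynomial in $m$ in the monotone sequent calculus, with cut and with reuse of lines. This follows from Buss's polynomial classical proofs [5] and the polynomial simulation of classical proofs of monotone sequents by monotone proofs [6], which builds on [3, 12].

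**Theorem 20 (Mixed sums are exponential).** *There are derivations of order at most $1$ and of arbitrarily large size $n$ for which every Lyndon interpolating type has $2^{n^{\Omega(1)}}$ distinct subtypes.*

*Proof.* We follow the reduction of the clique–colouring principle to the pigeonhole principle in [2]. Let $i,j$ range over $m^4$ vertices. Take base types $a_{ui}$, $b_{ic}$, and $q_{ij}=q_{ji}$ for $i\ne j$, and read $q_{ii}$ as $\bot$.

The context $\Gamma$ contains $\sum_ia_{ui}$ for every $u$, and $a_{ui}\times a_{u'j}\to q_{ij}$ for all $u\ne u'$ and all $i,j$. Let
$$T=\Big(\prod_i\sum_cb_{ic}\Big)\to\sum_{i\ne j,\,c}q_{ij}\times b_{ic}\times b_{jc}.$$

Substitute $\sum_ia_{ui}\times b_{ic}$ for $P_{uc}$ in a monotone pigeonhole proof. Read each line as a function from the product of its antecedents to the sum of its succedents. These types have order at most $1$. Each monotone inference is realised by a cut-free term of polynomial size in the variables standing for its premises. We can therefore bind the lines successively by Let.

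From $\Gamma$ and the antecedent of $T$, case analysis builds the argument of the last function. Its result supplies $u\ne u'$ and $c,i,j$, with values of $a_{ui}$, $b_{ic}$, $a_{u'j}$ and $b_{jc}$. The context then gives $q_{ij}$, which yields the conclusion of $T$, using $\mathsf{raise}$ if $i=j$. The whole derivation has size polynomial in $m$.

A Lyndon interpolating type $M$ contains only the $q_{ij}$, and only positively. Read it as a classical formula about a graph. If the graph has an $m$-clique, then $\Gamma$ can be satisfied, so $M$ is true. If the graph is $(m-1)$-colourable, then $T$ can be falsified, so $M$ is false.

Finally, build a circuit with one gate for each positively occurring subtype of $M$, and one for the negation of each negatively occurring subtype. No base type occurs negatively, so this circuit is monotone. Its size is linear in the number of distinct subtypes of $M$, and the bound of [1] applies. ∎

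### 5.3 Uniform interpolation

Lennon-Bertrand and Saurin [15] ask whether $M$, or even the pair $(M,l)$, can be chosen from the source and the shared vocabulary alone. At the level of provability this is Pitts's theorem [17].

**Corollary 21 (Uniformity).**

1. *No single type over $q$ interpolates all terms $\Gamma_0\vdash t:T_0$, even if both $l$ and $r$ may depend on $t$.*
2. *Fix $\Gamma$ and sets $\mathcal B_1,\mathcal B_2$ covering all base types, such that the base types of $\Gamma$ lie in $\mathcal B_1$ and include $\mathcal B_1\cap\mathcal B_2$. For every $n$ and $k\ge2$ there are a type $I$ over $\mathcal B_1\cap\mathcal B_2$ and a term $\Gamma\vdash v:I$, of total size $2_{k-1}(n^{O(1)})$, with the following property. Whenever $T$ is a type over $\mathcal B_2$ and $\Gamma\vdash t\Leftarrow T$ has a derivation of size at most $n$ and order at most $k$, there is a term $z:I\vdash u:T$ with $u[v/z]\equiv t$.*

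*Proof.* For (1), the height of an interpolating type for $t_N$ is unbounded as $N$ grows.

For (2), identify derivations that differ by renaming bound variables, or by renaming base types outside $\Gamma$ within their side. There are $2^{O(n\log n)}$ classes, and these renamings fix $\Gamma$ and every interpolating type. Interpolate one derivation from each class by Theorem 16. Let $I$ be the product of the types obtained, and $v$ the tuple of the left terms. Each $u$ is a projection followed by the corresponding right term. Since $k\ge2$, the number of classes is absorbed in the size bound. ∎

Item 1 refutes both forms of the question in [15], because the $t_N$ can be normalised and $\Gamma_0$ can be packed into a product. By Theorem 19, the height of the tower in item 2 cannot be lowered.

## 6 Related work

**Proof-relevant interpolation.** The theorem strengthened here is due to Čubrić [10], and we start from its presentation by Lennon-Bertrand and Saurin [15]. The bidirectional system and the proposal to expose cuts by annotations are theirs. The first six rows in the proof of Theorem 17 adapt their induction, which in turn descends from the methods of Maehara and Prawitz. Saurin [20] develops the sequent-calculus counterpart.

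**Interpolation with cuts.** The closest result is Theorem 17 of Osorio-Valencia and Saurin [16]. It gives proof-relevant Craig interpolation for sequent proofs whose cuts can be distributed between the two sides without enlarging the shared vocabulary. Related work of Fiorillo et al. on proof nets is described in [15]. That hypothesis corresponds to item 1 of Theorem 16, with each $\mathcal B_\sigma$ consisting of the vocabulary of a side and of its cuts. Items 2–4 dispense with it.

Without proof relevance, restricted cuts are studied in [8, 11], and mixed literals in [7]. Krajíček [14] extracts small interpolating circuits from derivations whose lines have low communication complexity. Item 2 is similar in spirit, but also preserves the program.

**Located types and normalisation bounds.** Located types and the projection of a program to its participants come from choreographic programming; see for instance [9]. Here the projections are pure, total terms that communicate through one value. Lemma 9 uses Johnsson's λ-lifting [13], Lemma 10 is the usual removal of redexes of highest order [4, 22], and Lemma 12 is a standard Kripke-model argument. The additional ingredients are the splitting of first-order definitions, which saves the last exponential of normalisation, and the certificates, which keep sums from raising the tower. The functor $F$ of Theorem 19 is familiar from Reynolds's cardinality argument about polymorphism [19].

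## 7 Conclusion

**Summary.** The cost of Craig–Čubrić interpolation is governed by the part of each cut that mixes the two vocabularies. One-sided cuts cost a constant factor, and first-order cuts without mixed sums cost a polynomial. Mixed sums and second-order cuts cost one exponential, and each further order costs one more.

**Future work.** Our upper bounds count repeated subtypes once. Written as a tree, the interpolating type may be exponentially larger, and we have not determined the optimal bounds for that measure. The lower bound of Theorem 20 uses polarities, so it leaves open the cost of order $1$ under Craig's condition alone. Finally, Corollary 21 raises the problem of characterising the sources that admit a uniform proof-relevant interpolant without a size bound.
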